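\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{claim}[dfn]{Claim}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{Sep}
\DeclareMathOperator{\obs}{ObsDiam}
\DeclareMathOperator{\obsc}{ObsCRad}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\env}{env}
\newcommand{\obv}[1]{\mathrm{Obs}L^{#1}\text{\upshape-Var}}
\newcommand{\cdim}{\dim_{\mathrm{comb}}}

\begin{document}

\title[Concentration and combinatorial dimension]
{Sharp concentration of $1$-Lipschitz maps into spaces of finite combinatorial dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53C23, 51F30}
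\keywords{combinatorial dimension, injective metric space, median, mm-space, observable diameter, padded partition}

\begin{abstract}
We study $1$-Lipschitz maps from metric probability spaces into spaces of combinatorial dimension at most $n$. These include all $n$-dimensional injective spaces, and for $n=1$ they are the subsets of $\R$-trees. We prove that the observable diameter for such a target, with exceptional mass $\kappa$, is at most $n$ times the separation distance at mass $\kappa/(21n)$, and that the factor $n$ is exact. We also prove that finite subsets of these targets have padded random partitions with parameter $O(n^2)$, and that the order $n^2$ is optimal.
\end{abstract}

\maketitle

\section{Introduction}

Our subject is the loss in the L\'evy--Milman concentration phenomenon when real-valued functions are replaced by maps into a metric space. Throughout, an \emph{mm-space} is a complete separable metric space $X$ with a Borel probability measure $\mu_X$. For $1$-Lipschitz maps $f_i:X_i\to Y_i$ from mm-spaces to metric spaces, called \emph{screens}, one distinguishes three kinds of behavior as $i\to\infty$.

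(i) (Concentration) For suitable points $y_i\in Y_i$, the functions $d(f_i(\cdot),y_i)$ tend to zero in measure.

(ii) (Central concentration) The same holds with $y_i$ a center of mass of $(f_i)_*\mu_{X_i}$.

(iii) ($L^p$-concentration) The functions $d(f_i(x),f_i(x'))$ tend to zero in the norm of $L^p(\mu_{X_i}\times\mu_{X_i})$.

For real-valued functions these notions come from the work of V.~Milman \cite{milman}, and M.~Gromov \cite{gromov,gromovcat} began the study of general screens. They are measured by the observable diameter $\obs_Y$, the observable central radius $\obsc_Y$, and the observable $L^p$-variation $\obv{p}_Y$. For the screen $\R$, the observable diameter is interchangeable with the separation distance $\sep$. The definitions are recalled in Section \ref{sec:pre}. K.~Funano \cite{funano} solved an exercise of Gromov by showing that concentration to $\R$ implies concentration to all $\R$-trees, and he proved the same for (ii) and (iii).

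What is the analogue of his theorems in higher dimensions? Complete $\R$-trees are the one-dimensional complete CAT(0)-spaces, but this description leads nowhere: cones over expanders of large girth are two-dimensional CAT(0)-spaces for which all three implications fail (see \cite{kondo}). Complete $\R$-trees are also the one-dimensional \emph{injective} spaces, that is, absolute $1$-Lipschitz retracts. We show that this second description is the right one, and we determine the dependence on the dimension.

The relevant invariant is the \emph{combinatorial dimension} $\cdim Y$ of A.~Dress \cite{dress}, the supremum of the dimensions of the injective hulls of the finite subsets of $Y$. It is at most $1$ exactly for subsets of $\R$-trees, and it is at most $n$ for every subset of an injective space of covering dimension $n$. Examples are $\ell_\infty$-products of $n$ trees, $n$-dimensional CAT(0) cube complexes with the $\ell_\infty$-length metric \cite{bowditch}, and the extended building of $\mathrm{GL}_n$ with the Goldman--Iwahori metric \cite{gi,haettel}. Helly graphs of bounded degree also have finite combinatorial dimension \cite{helly}. From now on $n$ is a positive integer.

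\begin{thm}\label{t1}
Let $X$ be an mm-space and $Y$ a metric space with $\cdim Y\le n$. For any $0<\kappa<1$ we have
\begin{align}
\obs_Y(X;-\kappa)&\le n\,\sep\Big(X;\frac{\kappa}{21n},\frac{\kappa}{21n}\Big),\label{e1}\\
\obs_Y(X;-\kappa)&\le 2n\,\sep\Big(X;\frac{\kappa}{81},\frac{\kappa}{81}\Big).\label{e2}
\end{align}
For every $n$ and $\kappa$, the factor $n$ in \eqref{e1} cannot be lowered, even if $\kappa/(21n)$ is replaced by an arbitrarily small positive number.
\end{thm}

Since the mass in \eqref{e2} does not depend on $n$, we obtain the rate at which the dimension of the screens may grow.

\begin{cor}\label{c1}
Let $X_i$ be mm-spaces and $n_i$ positive integers. If
\begin{align}\label{e3}
n_i\,\obs_{\R}(X_i;-\kappa)\to0\quad\text{for any }0<\kappa<1,
\end{align}
then
\begin{align}\label{e4}
\sup\{\obs_Y(X_i;-\kappa)\mid \cdim Y\le n_i\}\to0\quad\text{for any }0<\kappa<1.
\end{align}
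For any given sequence $\{n_i\}$, boundedness of the quantities in \eqref{e3} does not suffice for \eqref{e4}.
\end{cor}

The other two kinds of concentration behave in the same way.

\begin{thm}\label{t2}
Let $X$ be an mm-space, $\cdim Y\le n$, and $1\le p<\infty$. Then
\begin{align}\label{e5}
\obv{p}_Y(X)\le166\,n\,\obv{p}_{\R}(X).
\end{align}
If $Y$ is injective and $\mu_X$ has a finite first moment, then for any $0<\kappa<1$,
\begin{align}\label{e6}
\obsc_Y(X;-\kappa)\le\frac{664\,n}{\kappa}\obsc_{\R}(X;-1/3).
\end{align}
For fixed $p$ and $\kappa$, both estimates have the optimal order in $n$.
\end{thm}

If $X$ is not concentrated, one can still ask that $f$ be nearly constant on separated pieces which almost fill $X$. Our second main theorem shows that this is always possible, and that the loss is now quadratic in the dimension. A partition \emph{cuts} a set if the set is not contained in one member of the partition.

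\begin{thm}\label{t3}
Let $Y$ be a metric space with $\cdim Y\le n$.
\begin{enumerate}
\item If $Y$ is finite and $D>0$, then there is a random partition of $Y$ into sets of diameter at most $D$ which cuts each $Q\subseteq Y$ with probability at most
\[
4\cdot10^4\,n^2\,\frac{\diam Q}{D}.
\]
\item Let $f:X\to Y$ be a $1$-Lipschitz map from an mm-space, $r>0$, and $0<\kappa<1$. Then there are Borel sets $X_1,\dots,X_k\subseteq X$, at mutual distances greater than $r$, such that
\[
\mu_X(X_1\cup\dots\cup X_k)\ge1-\kappa,\qquad \max_l\diam f(X_l)\le5\cdot10^5\,\frac{n^2r}{\kappa}.
\]
\end{enumerate}
In neither statement can $n^2$ be replaced by $o(n^2)$.
\end{thm}

Partitions as in (1) are called \emph{padded}. For $\ell_\infty^n$ a randomly shifted grid gives the factor $n$, so the general case is strictly worse than the flat one. Padded partitions are the input of the extension theorem of Lee and Naor \cite{leenaor} and of the embedding theorem of \cite{klmn}. By the latter, any $N\ge2$ points of a space of combinatorial dimension $n$ embed into Hilbert space with distortion $O(n\sqrt{\log N})$.

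Besides \cite{funano}, the closest earlier work is that of Naor and Silberman \cite{ns}. They derived padded partitions and Poincar\'e inequalities from finite Nagata dimension, which Lang and Schlichenmaier \cite{ls} had established for Euclidean buildings, among other spaces. The resulting bounds involve the Nagata constant of the space as well as its dimension. Our bounds involve $n$ alone and are sharp. Moreover, the optimality of $n^2$ in Theorem \ref{t3} shows that the linear bounds in Theorems \ref{t1} and \ref{t2} cannot come from a general estimate of the padding parameter.

For Theorem \ref{t1} we follow Funano in looking at the measure from a median. The branches of a tree at the median are replaced by a family of sets, which we call flats, whose chains have length at most $n$ (Section \ref{sec:med}). Reducing a global inequality to the directions at a center is familiar for CAT(0)-spaces \cite{gromovcat,in}. For Theorem \ref{t3} we round the distance function from a point in $n+1$ stages, so that the result is almost insensitive to the point. This gives an inequality which bounds the best padding parameter in terms of a fraction of itself (Section \ref{sec:par}). The extremal screens are built in Section \ref{sec:ex}, and the theorems are deduced in Section \ref{sec:main}. There we also obtain a sharp nonlinear spectral gap inequality (Corollary \ref{c2}) and answer the question of \cite{funano} on the equivalence of (ii) and (iii) (Remark \ref{rem}).

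\section{Preliminaries}\label{sec:pre}

\subsection{Basics of the concentration of maps}
We write $d$ for all distance functions, $d_y:=d(\cdot,y)$, and $B(y,r):=\{d_y\le r\}$. Let $X$ be an mm-space, $Y$ a metric space, and $\nu$ a Borel probability measure on $Y$.

\subsubsection{Observable diameter and separation distance}
The \emph{partial diameter} $\diam(\nu,1-\kappa)$ is the infimum of the diameters of Borel sets of measure at least $1-\kappa$. We put
\begin{align*}
\obs_Y(X;-\kappa)&:=\sup_f\diam(f_*\mu_X,1-\kappa),\\
\sep(X;\varepsilon,\varepsilon)=\sep(\mu_X;\varepsilon,\varepsilon)&:=\sup\{d(A,B)\mid\mu_X(A),\mu_X(B)\ge\varepsilon\}.
\end{align*}
Here and below $f$ runs over the $1$-Lipschitz maps from $X$ to $Y$. For $0<\kappa'<\kappa$ one has (see \cite[Section 2]{funano})
\begin{align}\label{sepobs}
\obs_{\R}(X;-2\kappa)\le\sep(X;\kappa,\kappa)\le\obs_{\R}(X;-\kappa').
\end{align}

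\subsubsection{Observable $L^p$-variation and observable central radius}
We put
\[
V_p(f):=\Big(\iint d(f(x),f(x'))^p\,d\mu_X(x)\,d\mu_X(x')\Big)^{1/p}
\]
and $\obv{p}_Y(X):=\sup_fV_p(f)$.

Suppose that $\nu$ has a finite first moment. We call $c\in Y$ a \emph{center} of $\nu$ if
\begin{align}\label{center}
d(c,y)\le\int d(z,y)\,d\nu(z)\quad\text{for all }y\in Y.
\end{align}
In an injective space a center exists, by \eqref{helly} below. On $\R$ the only center is the mean, and on a complete $\R$-tree the center of mass used in \cite{funano} is a center by \cite[Theorem 6.3]{sturm}. We define $\obsc_Y(X;-\kappa)$ as the supremum, over all $f$ and all centers $c$ of $f_*\mu_X$, of the least $\rho$ with $f_*\mu_X(B(c,\rho))\ge1-\kappa$.

\subsection{Basics of injective spaces}
We refer to \cite[Sections 2 and 3]{lang} and \cite[Section 3]{jl} for the facts in this subsection. A metric space $E$ is injective if and only if, for any family of points $y_i\in E$ and real numbers $\rho_i$,
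\begin{align}\label{helly}
d(y_i,y_j)\le\rho_i+\rho_j\ \text{ for all }i,j\quad\Longrightarrow\quad\bigcap_iB(y_i,\rho_i)\neq\emptyset.
\end{align}
Every metric space $Y$ lies in a smallest injective space $E(Y)$, its \emph{injective hull} \cite{isbell}. If $Y$ is finite, then $E(Y)$ is a compact polyhedron. We use the following three facts.

(E1) For $z,z'\in E(Y)$ and $\eta>0$ there are $y,y'\in Y$ such that $d(y,z)+d(z,z')+d(z',y')<d(y,y')+\eta$ (\cite[Lemma 3.1]{jl}).

(E2) Let $E$ be injective, and let $\Delta(E)$ be the convex set of functions $\xi:E\to\R$ with $\xi(y)+\xi(y')\ge d(y,y')$ for all $y,y'$. There is a map $P:\Delta(E)\to E$ with $d_{P\xi}\le\xi$ and $d(P\xi,P\xi')\le\|\xi-\xi'\|_\infty$ (\cite[Proposition 3.1]{lang}).

(E3) Put $I_k:=\{\pm1,\dots,\pm k\}$. The inequality $\cdim Y\ge k$ is equivalent to each of the following conditions (\cite[Theorem 9]{dress}, \cite[Proposition 3.2 and Corollary 4.4]{jl}).
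\begin{enumerate}
\item[(a)] There are $y_i\in Y$, $i\in I_k$, such that $\sum_id(y_i,y_{-i})>\sum_id(y_i,y_{\sigma(i)})$ for every permutation $\sigma\ne-\mathrm{id}$ of $I_k$.
\item[(b)] For some $s>0$, the hull $E(Y)$ contains an isometric copy of the subset $\{\pm se_1,\dots,\pm se_k\}$ of $\ell_\infty^k$.
\end{enumerate}

It is convenient to restate Dress's criterion in terms of balls.

\begin{dfn}\upshape
A \emph{$k$-cross} in a metric space consists of points $y_i$ and real numbers $\rho_i$, $i\in I_k$, called radii, such that
\[
d(y_i,y_{-i})>\rho_i+\rho_{-i},\qquad d(y_i,y_j)\le\rho_i+\rho_j\quad\text{for }j\neq-i.
\]
\end{dfn}

\begin{lem}\label{cross}
The following are equivalent: $\cdim Y\ge k$; $E(Y)$ contains a $k$-cross; $Y$ contains a $k$-cross. In particular, $\cdim E(Y)=\cdim Y$.
\end{lem}

\begin{proof}
The set in (b), with all radii equal to $s/2$, is a $k$-cross. Given a $k$-cross $(z_i,\rho_i)$ in $E(Y)$, apply (E1) to each pair $z_i,z_{-i}$ with a small $\eta$. The resulting points $y_i\in Y$, with radii $\rho_i+d(y_i,z_i)$, form a $k$-cross. Finally, for a $k$-cross in $Y$, the number $d(y_i,y_j)-\rho_i-\rho_j$ is positive exactly when $j=-i$. Summing it over $j=\sigma(i)$ gives (a).
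\end{proof}

\section{Flats and medians on an injective space}\label{sec:med}

In this section $Y$ is a finite metric space with $\cdim Y\le n$, and $E:=E(Y)$. Given a base point $o\in E$, we write $|y|:=d(o,y)$. A set $F\subseteq Y$ is \emph{coherent} if $d(y,y')<|y|+|y'|$ for all $y,y'\in F$. For $b>0$ we put
\[
A_b(F):=B(o,b)\cap\bigcap_{y\in F}B(y,|y|-b)\subseteq E.
\]
By \eqref{helly}, $F$ is coherent if and only if $A_b(F)\ne\emptyset$ for all small $b$. Define
\[
\cl F:=\{y\in Y\mid A_b(F)\subseteq B(y,|y|-b)\text{ for all small }b>0\}.
\]
Since $Y$ is finite, $A_b(\cl F)=A_b(F)$ for all small $b$. Hence $\cl$ is a closure operator which preserves coherence. A coherent set $F$ with $\cl F=F$ is called a \emph{flat}. The empty set is a flat, because $o\in A_b(\emptyset)$, and the intersection of two flats is a flat. When $E$ is a tree, the nonempty flats are the traces on $Y$ of the components of $E\setminus\{o\}$.

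\begin{lem}\label{chain}
If $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k$ are flats, then $k\le n$.
\end{lem}

\begin{proof}
Take $T>0$ with $d(y,y')\le|y|+|y'|-2T$ for all $y,y'\in F_k$, and take $y_j\in F_j\setminus F_{j-1}$. Put $\eta_{k+1}:=T$. Since $y_j\notin\cl F_{j-1}$, we can choose successively for $j=k,\dots,1$ a number $0<b_j<\eta_{j+1}/2$ and a point $z_j\in A_{b_j}(F_{j-1})$ such that
\[
\eta_j:=d(z_j,y_j)-|y_j|+b_j>0.
\]
We have $\eta_j\le2b_j$, so that $b_0:=0<b_1<\dots<b_k<T/2$.

Give $z_j$ the radius $T-b_j$ and $y_i$ the radius $|y_i|-T+2b_{i-1}$. The inequalities required of a cross hold among the $y_i$ by the choice of $T$, and among the $z_j$ because $T-b_j\ge|z_j|$. The radii of $y_i$ and $z_j$ add up to $|y_i|-b_j+2b_{i-1}$. This is at least $d(y_i,z_j)$ if $i<j$, since then $y_i\in F_{j-1}$. The same is true if $i>j$, since then $d(y_i,z_j)\le|y_i|+b_j$ and $b_j\le b_{i-1}$. For $i=j$ the sum is smaller than $d(y_j,z_j)$, since $2b_{j-1}<\eta_j$. We have found a $k$-cross, and Lemma \ref{cross} gives $k\le n$.
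\end{proof}

For $x\in Y$ and $a>0$ we put
\[
F(x,a):=\cl\{y\in Y\mid d(x,y)\le|y|-a\}.
\]

\begin{lem}\label{shadow}
Each $F(x,a)$ is a flat, and the following hold.
\begin{enumerate}
\item If $|x|\ge a$, then $x\in F(x,a)$.
\item If $a'\ge a+d(x,x')$, then $F(x',a')\subseteq F(x,a)$.
\item If $d(x,x')<a+a'$, then $F(x,a)\cup F(x',a')$ is contained in a flat.
\end{enumerate}
\end{lem}

\begin{proof}
Assertion (1) is clear, and (2) follows from the triangle inequality. If $d(x,y)\le|y|-a$ and $d(x',y')\le|y'|-a'$, then
\[
d(y,y')\le|y|+|y'|+d(x,x')-a-a'.
\]
With $x=x'$ and $a=a'$, this shows that $F(x,a)$ is the closure of a coherent set. Under the hypothesis of (3), it shows that the union of the two sets is coherent before taking closures.
\end{proof}

The following lemma provides a median for the part of a measure which lies outside a ball.

\begin{lem}\label{median}
Let $\nu$ be a probability measure on $Y$ and $R,\eta>0$. There is a base point $o\in E$ such that every coherent set $F$ satisfies
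\[
\nu(\{|x|\ge R+\eta\})\le2\,\nu(\{|x|>R\}\setminus F).
\]
\end{lem}

\begin{proof}
Take a $C^1$-function $\varphi$ with $0\le\varphi'\le1$, $\varphi'=0$ on $[0,R]$, and $\varphi'=1$ on $[R+\eta,\infty)$. Let $o$ minimize $z\mapsto\int\varphi(d(z,x))\,d\nu(x)$ on the compact space $E$, and put $d\nu':=\varphi'(|x|)\,d\nu$. Comparison with a point of $A_b(F)$ yields
\[
\int_Y\varphi(|x|)\,d\nu\le\int_F\varphi(|x|-b)\,d\nu+\int_{Y\setminus F}\varphi(|x|+b)\,d\nu.
\]
Differentiating at $b=0$, we get $\nu'(F)\le\nu'(Y\setminus F)$. Thus $\nu'(Y)\le2\nu'(Y\setminus F)$, which implies the lemma.
\end{proof}

\begin{prop}\label{p1}
Let $\nu$ be a probability measure on $Y$, and let $\varepsilon,r>0$ satisfy $\sep(\nu;\varepsilon,\varepsilon)\le r$. Then
\[
\diam(\nu,1-20n\varepsilon)\le nr,\qquad\diam(\nu,1-80\varepsilon)\le2nr.
\]
\end{prop}

\begin{proof}
Fix $\eta>0$. We treat together the following three choices of $k$ and $a_0$:
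\begin{enumerate}
\item[(A)] $n$ is even, $k=n/2$, and $a_0=\eta$;
\item[(B)] $n$ is odd, $k=(n-1)/2$, and $a_0=r/2+\eta$;
\item[(C)] $k=n$ and $a_0=\eta$.
\end{enumerate}
Put $a_j:=a_0+jr$ and $R:=a_k$, and take $o$ from Lemma \ref{median}. Write $\Omega:=\{x\in Y\mid|x|>R\}$ and $F_j(x):=F(x,a_j)$. For $x\in\Omega$ we have
\[
x\in F_k(x)\subseteq\dots\subseteq F_0(x).
\]
We call a flat $F$ \emph{$j$-heavy} if $\nu(\{x\in\Omega\mid F_j(x)=F\})\ge\varepsilon$. Any two sets of measure at least $\varepsilon$ contain points at distance at most $r$. Hence, by Lemma \ref{shadow} (3),
\begin{align}\label{heavy}
F\cup F'\text{ is coherent if $F$ is $i$-heavy, $F'$ is $j$-heavy, and $a_i+a_j>r$.}
\end{align}
For $0\le j<k$, let $G_j$ be the set of $x\in\Omega$ such that $F_{j+1}(x)$ is not $(j+1)$-heavy and no flat lies strictly between $F_{j+1}(x)$ and $F_j(x)$.

\begin{claim}\label{cl1}
If $\nu(G_j)\ge20\varepsilon$, then there is a $j$-heavy flat $F$ with $\nu(G_j\setminus F)\le19\varepsilon$.
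\end{claim}

\begin{proof}
Put $g:=\nu(G_j)$ and $\Sigma(x):=\{F_j(x),F_{j+1}(x)\}$. Suppose that $x,x'\in G_j$ and $d(x,x')\le r$. By Lemma \ref{shadow} (2), the flat $F_j(x)\cap F_j(x')$ contains both $F_{j+1}(x)$ and $F_{j+1}(x')$. By the definition of $G_j$, it belongs to $\Sigma(x)\cap\Sigma(x')$.

Color the flats with the colors $0$ and $1$, independently and uniformly at random. For $c=0,1$, let $C_c$ be the set of $x\in G_j$ such that every member of $\Sigma(x)$ has color $c$. We have just seen that no point of $C_0$ is within $r$ of $C_1$. So one of the two sets has measure less than $\varepsilon$, and $\nu(C_0)\nu(C_1)\le\varepsilon g$. A pair $(x,x')\in G_j\times G_j$ with $\Sigma(x)\cap\Sigma(x')=\emptyset$ lies in $C_0\times C_1$ with probability at least $1/16$. Therefore these pairs have $\nu\times\nu$-measure at most $16\varepsilon g$.

For any flat $F$, the points $x\in G_j$ with $F_{j+1}(x)=F$ have measure less than $\varepsilon$. So the pairs with $F_{j+1}(x')\in\Sigma(x)$ or $F_{j+1}(x)=F_j(x')$ have measure at most $3\varepsilon g$. All remaining pairs satisfy $F_j(x)=F_j(x')$. By Fubini's theorem, some $x\in G_j$ satisfies
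\[
\nu(\{x'\in G_j\mid F_j(x')\ne F_j(x)\})\le19\varepsilon.
\]
Since $g\ge20\varepsilon$ and $x'\in F_j(x')$, the flat $F_j(x)$ is as required.
\end{proof}

Let $F^*$ be the union of all $j$-heavy flats with $a_j>r/2$, together with the one flat given by Claim \ref{cl1} for $j=0$ if the claim applies. Coherence is a condition on pairs of points, so \eqref{heavy} shows that $F^*$ is coherent. By the claim,
\begin{align}\label{Gj}
\nu(G_j\setminus F^*)\le20\varepsilon\quad\text{for }0\le j<k.
\end{align}

Let $x\in\Omega\setminus F^*$. Then $F_j(x)$ is not $j$-heavy whenever $a_j>r/2$, in particular for $j\ge1$. Thus $x\notin G_j$ means that a flat lies strictly between $F_{j+1}(x)$ and $F_j(x)$. If this happens for $m$ indices $j$, then $F_0(x)$ is the top of a chain of at least $2m+1$ nonempty flats. Lemma \ref{chain} gives $2m+1\le n$.

In case (A) we get $m<k$. So $x$ lies in some $G_j$, and $\nu(\Omega\setminus F^*)\le10n\varepsilon$ by \eqref{Gj}.

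In case (B), either $x$ lies in some $G_j$, or $2m+1=n$ and $F_0(x)$ is a maximal flat. Divide the points of the second kind into classes according to $F_0(x)$. Each class has measure less than $\varepsilon$. Since $2a_0>r$, Lemma \ref{shadow} (3) and maximality show that distinct classes are at distance greater than $r$. Their total measure is less than $3\varepsilon$, for otherwise they could be grouped into two sets of measure at least $\varepsilon$. So $\nu(\Omega\setminus F^*)\le20k\varepsilon+3\varepsilon\le10n\varepsilon$.

In case (C), $x$ lies in more than half of the $n$ sets $G_j$. So $\nu(\Omega\setminus F^*)\le40\varepsilon$.

By Lemma \ref{median}, the ball $B(o,R+\eta)$ has measure at least $1-20n\varepsilon$ in cases (A) and (B), where $R=nr/2+\eta$. It has measure at least $1-80\varepsilon$ in case (C), where $R=nr+\eta$. Letting $\eta\to0$ finishes the proof.
\end{proof}

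\section{Existence of a random partition}\label{sec:par}

We keep the notation $Y$ and $E=E(Y)$ of Section \ref{sec:med}. Let $N$ be the number of points of $Y$. Let $\beta$ be the least number with the following property: for any $Z\subseteq E$ with at most $N$ points and any $D>0$, there is a random partition of $Z$ into sets of diameter at most $D$ which cuts each $Q\subseteq Z$ with probability at most $\beta\diam Q/D$.

Such a number exists. Indeed, order $Z$, choose $\tau\in[0,D/2]$ uniformly, and assign each point to the first point of $Z$ within distance $\tau$. A set $Q$ is cut only if $\tau$ lies between $\min_Qd_z$ and $\max_Qd_z$ for some $z\in Z$. So $2N$ has the property. The infimum is attained because the distributions on the partitions of a finite set form a compact simplex.

\begin{prop}\label{p2}
We have $\beta\le4\cdot10^4n^2$.
\end{prop}

\subsection{Rounding a distance function}
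A \emph{cone} is a function $d_y-c$ on $E$, where $y\in E$ and $c\in\R$. For a continuous function $w$ on the compact space $E$, put
\[
w^*(y):=\max_{z\in E}\,(d(y,z)-w(z)),\qquad\env w:=w^{**}.
\]
The operation $*$ reverses the order, and $(w+c)^*=w^*-c$. A cone $d_y-c$ lies below $w$ if and only if $c\ge w^*(y)$. So $\env w$ is the upper envelope of the cones below $w$, and at each point it is attained by one of them.

Fix $o\in E$ and $R>0$, and put
\[
S:=\frac R8,\qquad r:=\frac{S}{2n+3},\qquad\delta:=\frac r{100},\qquad\Gamma:=\{S,S+\delta,\dots,S+R\}.
\]
Given a sequence $u=(u_1\ge\dots\ge u_{n+1})$ in $\Gamma$ and a continuous function $h$ on $E$, we define $w_0:=+\infty$,
\begin{align}\label{rec}
g_j:=\env\min\{w_{j-1},\,h+2jr\},\qquad w_j:=\max\{g_j,\,d_o+u_j\}
\end{align}
for $1\le j\le n+1$, and $T_uh:=w_{n+1}$. The operator $T_u$ preserves the order. The function $g_j$ is an envelope of cones and lies below $w_j$ and $h+2(j+1)r$, so $g_j\le g_{j+1}$. Also $g_{j+1}\le w_j$ and $u_{j+1}\le u_j$, so $w_{j+1}\le w_j$. Thus
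\begin{align}\label{mono}
g_1\le\dots\le g_{n+1}\le w_{n+1}\le\dots\le w_1.
\end{align}
If $h=d_x+\sigma$ with $|\sigma|\le r$, then $g_1=d_x+\sigma+2r$, and therefore
\begin{align}\label{bounds}
d_x\le g_j\le d_x+S\quad\text{for all }j.
\end{align}

Let $\Lambda$ be the set of sequences $u$ as above with $u_{n+1}=S$, and let $M$ be their number. Since $R/\delta=800(2n+3)\le4000n$, we have
\begin{align}\label{count}
M\le\binom{4001n}{n}\le(4001e)^n,\qquad\log(M+1)\le10n.
\end{align}

The next lemma is the only place in this section where the dimension is used. Its last step is the familiar fact that a triangular pattern is tropically nonsingular (cf.~\cite{dss}).

\begin{lem}\label{stable}
For any $x\in B(o,R)$ there is $u\in\Lambda$ such that
\begin{align}\label{stab}
T_u(d_x+r)\le T_u(d_x-r)+\delta.
\end{align}
\end{lem}

\begin{proof}
We run \eqref{rec} for $h=d_x\pm r$, mark the two runs by $\pm$, and choose the $u_j$ as we go. Put $u_0:=S+R$. The functions $g_j^\pm$ depend only on $u_1,\dots,u_{j-1}$. Let $u_j$ be the least $v\in\Gamma$ with $v\le u_{j-1}$ and
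\begin{align}\label{choice}
\max\{g_j^+,d_o+v\}\le\max\{g_j^-,d_o+v\}+\delta.
\end{align}
The value $v=u_{j-1}$ satisfies \eqref{choice}. For $j=1$ this holds because $g_1^\pm\le d_x+S\le d_o+u_0$. For $j>1$ the two maxima equal $w_{j-1}^\pm$ by \eqref{mono}, so it holds by the choice of $u_{j-1}$. Hence all $u_j$ are defined, and $w_j^+\le w_j^-+\delta$. It remains to prove that $u_{n+1}=S$.

Suppose that $u_{n+1}>S$. Then for every $j$ the value $v=u_j-\delta$ lies in $\Gamma$ and violates \eqref{choice}. So there is $z_j\in E$ such that $m_j:=g_j^+(z_j)$ satisfies
\begin{align}\label{witness}
m_j>g_j^-(z_j)+\delta,\qquad m_j>d(o,z_j)+u_j.
\end{align}

\begin{claim}\label{cl2}
We have $g_i^+(z_j)\le m_j$ for $i>j$, and $g_i^+(z_j)<m_j$ for $i<j$.
\end{claim}

\begin{proof}
The second inequality of \eqref{witness} gives $w_j^+(z_j)=m_j$, so the first assertion follows from \eqref{mono}. For $j\ge2$, the function $g_{j-1}^+-\delta$ is an envelope of cones. It lies below $w_{j-1}^+-\delta\le w_{j-1}^-$, and below
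\[
d_x+r+2(j-1)r=d_x-r+2jr.
\]
Hence $g_{j-1}^+-\delta\le g_j^-$. For $i<j$ we conclude that $g_i^+(z_j)\le g_j^-(z_j)+\delta<m_j$.
\end{proof}

Take a cone $d_{y_i}-c_i\le g_i^+$ which agrees with $g_i^+$ at $z_i$. By Claim \ref{cl2}, the number $d(y_i,z_j)-c_i-m_j$ is zero for $i=j$, nonpositive for $i>j$, and negative for $i<j$. For a small $\eta>0$, give $z_j$ the radius $m_j-S-j\eta$ and $y_i$ the radius $c_i+S+(i-\frac12)\eta$. These radii add up to
\[
c_i+m_j+(i-j-\tfrac12)\eta,
\]
which is smaller than $d(y_i,z_j)$ exactly when $i=j$. By \eqref{witness}, the radius of $z_j$ is at least $d(o,z_j)$. By \eqref{bounds} at the point $x$, the radius of $y_i$ is at least $d(x,y_i)$. So these points form an $(n+1)$-cross in $E$, contrary to Lemma \ref{cross}.
\end{proof}

For $u\in\Lambda$, let $U_u$ be the set of $x\in B(o,R)$ which satisfy \eqref{stab}. These sets cover $B(o,R)$.

\begin{lem}\label{contract}
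For each $u\in\Lambda$ there is a map $\Phi_u:B(o,R)\to E$ with the following properties.
\begin{enumerate}
\item $d(x,\Phi_u(x))\le5R/8$ for all $x$.
\item If $d(x,U_u)<r/4$, $d(x',U_u)<r/4$, and $d(x,x')\le r/4$, then $d(\Phi_u(x),\Phi_u(x'))\le d(x,x')/100$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $H_x(\sigma):=(T_u(d_x+\sigma))^*$ on $E$ is pointwise nonincreasing in $\sigma$. Put
\[
\xi_x:=\frac{5R}8+\frac1r\int_{-r/2}^{r/2}H_x(\sigma)\,d\sigma.
\]
For $|\sigma|\le r$, it follows from \eqref{bounds} and $u_{n+1}=S$ that
\[
d_x\le T_u(d_x+\sigma)\le\max\{d_x,d_o\}+S.
\]
The right-hand side is at most $5R/8$ at a midpoint $c$ of $o$ and $x$. Hence $\xi_x\ge d_c$, and so $\xi_x\in\Delta(E)$. The left inequality gives $\xi_x(x)\le5R/8$. By (E2), the map $\Phi_u(x):=P\xi_x$ satisfies (1).

Let $x,x'$ be as in (2), put $t:=d(x,x')$, and take $x_0\in U_u$ with $d(x,x_0)<r/4$. Then
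\[
d_{x_0}-r\le d_x-r/2-t\le d_x+r/2\le d_{x_0}+r.
\]
So \eqref{stab} for $x_0$ gives $H_x(-r/2-t)-H_x(r/2)\le\delta$. Since $d_{x'}\ge d_x-t$, we also have $H_{x'}(\sigma)\le H_x(\sigma-t)$. Consequently,
\[
\xi_{x'}-\xi_x\le\frac1r\Big(\int_{-r/2-t}^{-r/2}H_x(\sigma)\,d\sigma-\int_{r/2-t}^{r/2}H_x(\sigma)\,d\sigma\Big)\le\frac{t\delta}r=\frac t{100}.
\]
Exchanging $x$ and $x'$ and using (E2), we obtain (2).
\end{proof}

\subsection{Reduction of the radius}
We now choose an index $u$ for each point, at a cost which is logarithmic in $M$. The use of exponential random variables for this purpose is standard (cf.~\cite{mpx,cf}).

\begin{lem}\label{clock}
There is a random map $\ell:B(o,R)\to\Lambda$ such that $d(x,U_{\ell(x)})<r/4$ for all $x$, and such that $\ell$ is nonconstant on a finite set $Q$ with probability at most $80n\diam Q/r$.
\end{lem}

\begin{proof}
Put
\[
\omega_u(x):=(M+1)^{\max\{0,\,1-4d(x,U_u)/r\}}-1.
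\]
Since the sets $U_u$ cover $B(o,R)$, we have $\sum_u\omega_u(x)\ge M$. Take independent standard exponential random variables $\tau_u$, and let $\ell(x)$ be the index which minimizes $\tau_u/\omega_u(x)$. Then $\omega_{\ell(x)}(x)>0$, which is the first assertion.

Let $\omega_u^-$ and $\omega_u^+$ be the minimum and the maximum of $\omega_u$ on $Q$. If $\tau_u/\omega_u^-<\tau_v/\omega_v^+$ for all $v\ne u$, then $\ell=u$ on $Q$. This event has probability at least $\omega_u^-/\sum_v\omega_v^+$. So $\ell$ is nonconstant on $Q$ with probability at most $\sum_u(\omega_u^+-\omega_u^-)/\sum_u\omega_u^+$. By \eqref{count}, the function $\log(\omega_u+1)$ is $(40n/r)$-Lipschitz, whence
\[
\omega_u^+-\omega_u^-\le\frac{40n\diam Q}r\,(\omega_u^++1).
\]
Since $\sum_u(\omega_u^++1)\le2\sum_u\omega_u^+$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
We first carry out one step.

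\begin{claim}\label{cl3}
Let $Z\subseteq B(o,R)$ have at most $N$ points. There is a random partition of $Z$, with each member contained in a ball of $E$ of radius $3R/4$, which cuts each $Q\subseteq Z$ with probability at most $(3200n^2+0.08\beta)\diam Q/R$.
\end{claim}

\begin{proof}
Partition $Z$ according to the value of $\ell$. Independently, for each $u$, take a random partition of $\Phi_u(Z)$ as in the definition of $\beta$ with $D=R/8$. Subdivide $Z\cap\ell^{-1}(u)$ by the preimages of its members. By Lemma \ref{contract} (1), every resulting set lies in a ball of radius $5R/8+R/8$.

Put $t:=\diam Q$. We have $80nt/r\le3200n^2t/R$. If $t>r/4$, the asserted bound therefore exceeds $1$. Suppose that $t\le r/4$ and that $\ell=u$ on $Q$. Then $\diam\Phi_u(Q)\le t/100$ by Lemma \ref{contract} (2), so the subdivision cuts $Q$ with conditional probability at most $8\beta t/(100R)$. Adding the bound of Lemma \ref{clock} proves the claim.
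\end{proof}

Let $Z\subseteq E$ have at most $N$ points, and let $D>0$. Put $R_i:=(4/3)^iD/2$, and take $m$ so large that $Z$ lies in a ball of radius $R_m$. Apply Claim \ref{cl3} to $Z$, then to each member of the resulting partition, and so on, always with new randomness. After $m$ steps all members have diameter at most $D$. Since $\sum_{i\ge1}1/R_i=6/D$, the minimality of $\beta$ gives
\[
\beta\le6\,(3200n^2+0.08\beta).
\]
As $\beta$ is finite, we conclude that $\beta\le4\cdot10^4n^2$.
\end{proof}

\section{Two extremal screens}\label{sec:ex}

\subsection{Graphs of large girth}
Truncated metrics of graphs of large girth were used by Matou\v{s}ek \cite{mat1} as obstructions to embeddings into normed spaces. It turns out that their combinatorial dimension is small.

\begin{prop}\label{girth}
Let $G$ be a connected graph of girth at least $4n$, with graph metric $d$. The vertex set of $G$ with the metric $\min\{d,n\}$ has combinatorial dimension at most $n$.
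\end{prop}

\begin{proof}
Let $(y_i,\rho_i)$ be a $k$-cross for $\min\{d,n\}$. After relabeling, $\rho_1\le\dots\le\rho_k$ and $\rho_j\le\rho_{-j}$ for $j>0$. For $1\le i<j\le k$ we have
\[
\rho_i+\rho_j\le\rho_i+\rho_{-j}\le\rho_j+\rho_{-j}<\min\{d(y_j,y_{-j}),n\},
\]
and hence
\begin{align}\label{ladder}
d(y_i,y_j)<n,\qquad d(y_i,y_{-j})<\min\{d(y_j,y_{-j}),n\}.
\end{align}
So all the points except $y_{-1}$ lie in $B(y_1,n-1)$. By the girth assumption, this ball is isometric to a subset of a tree.

Put $D_j:=\diam\{y_1,\dots,y_j\}$. For $j\ge2$ choose $1\le i,l<j$ with $d(y_i,y_l)=D_{j-1}$. The four-point inequality for trees and \eqref{ladder} give
\[
d(y_j,y_{-j})+D_{j-1}\le\max\{d(y_i,y_{-j}),d(y_l,y_{-j})\}+D_j<d(y_j,y_{-j})+D_j.
\]
Thus $0=D_1<\dots<D_k<n$ are integers, and $k\le n$.
\end{proof}

We apply this to the graphs of Lubotzky, Phillips, and Sarnak \cite{lps}. For each prime $q\equiv1\pmod4$ they constructed $(q+1)$-regular graphs, with arbitrarily large numbers $N$ of vertices and girth at least $\frac23\log_qN$, whose normalized adjacency operator has norm at most $2\sqrt q/(q+1)$ on the functions of mean zero. We call them \emph{LPS graphs} and equip them with the uniform measure.

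\subsection{Ultrametric norms}
The second example is a finite part of the space of norms of Goldman and Iwahori \cite{gi}. We work over the field $K:=\mathbb F_q(t)$, with the degree function and $\deg0:=-\infty$. For $A\in\mathrm{GL}_n(K)$ and $a\in\mathbb Z^n$, put
\[
\alpha_{A,a}(v):=\max_i\big(\deg(Av)_i+a_i\big),\qquad v\in K^n\setminus\{0\}.
\]
Let $\mathcal N$ be the set of these functions with the distance $d(\alpha,\alpha'):=\sup|\alpha-\alpha'|$. Note that
\begin{align}\label{apt}
d(\alpha_{A,a},\alpha_{A,a'})=\|a-a'\|_\infty.
\end{align}
The following lemma also follows from \cite{haettel}, but a direct proof is short.

\begin{lem}\label{norms}
We have $\cdim\mathcal N\le n$.
\end{lem}

\begin{proof}
Let $(\alpha_i,\rho_i)$ be an $(n+1)$-cross. After exchanging $j$ and $-j$ if necessary, there is for each $j>0$ a vector $v_j$ with $\alpha_j(v_j)-\rho_j>\alpha_{-j}(v_j)+\rho_{-j}$. For distinct positive $i,j$ we then have
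\[
\alpha_i(v_j)-\rho_i\le\alpha_{-j}(v_j)+\rho_{-j}<\alpha_j(v_j)-\rho_j.
\]
The $v_j$ are linearly dependent, and these inequalities are unchanged when $v_j$ is rescaled. So we may assume that $\sum_{j\in J}v_j=0$ for a nonempty set $J$. If $i\in J$ maximizes $\alpha_i(v_i)-\rho_i$, then $\alpha_i(v_j)<\alpha_i(v_i)$ for all $j\in J\setminus\{i\}$. This contradicts the ultrametric inequality for $\alpha_i$.
\end{proof}

\begin{prop}\label{quadratic}
For large $q$ there is a finite set $Y\subseteq\mathcal N$ with a probability measure $\nu$ which has the following property. If $Y_1,\dots,Y_k\subseteq Y$ have diameters at most $n^2$ and mutual distances greater than $1$, then $\nu(Y_1\cup\dots\cup Y_k)<19/20$.
\end{prop}

\begin{proof}
Fix an integer $L$ with $(1+1/L)^n\le1.01$, and put
\[
W:=\{a\in\mathbb Z^n\mid iL\le a_i<(i+1)L\text{ for all }i\}.
\]
Let $H$ be the finite group of upper unitriangular matrices $A$ over $\mathbb F_q[t]$ with $\deg A_{ij}\le2(j-i)L$ for $i<j$. Let $Y$ be the image of $H\times W$ under $(A,a)\mapsto\alpha_{A,a}$, and let $\nu$ be the image of the uniform measure.

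Suppose that sets $Y_l$ as in the statement have total measure at least $19/20$. For $A\in H$, let $\mathcal P(A)$ be the family of the nonempty sets $\{a\in W\mid\alpha_{A,a}\in Y_l\}$. By Markov's inequality, $\mathcal P(A)$ covers at least $0.92L^n$ points for at least $3/8$ of all $A$. The number of families of subsets of $W$ does not depend on $q$. So, for large $q$, there is a family $\mathcal P$ covering at least $0.92L^n$ points such that
\[
H_0:=\{A\in H\mid\mathcal P(A)=\mathcal P\}\quad\text{satisfies}\quad\#H_0>\frac nq\,\#H.
\]

\begin{claim}\label{cl4}
Every $C\in\mathcal P$ satisfies $\#C\le(9n)^n$.
\end{claim}

\begin{proof}
For $1\le j<n$, let $m_j$ be the maximum of $a_{j+1}-a_j$ on $C$, attained at $a^{(j)}\in C$. Then $0<m_j<2L$. For $\lambda\in\mathbb F_q$, let $B_j(\lambda)$ be the elementary matrix with entry $\lambda t^{m_j}$ in position $(j,j+1)$. These matrices form a subgroup of $H$ of order $q$. The equality $m_j+a^{(j)}_j=a^{(j)}_{j+1}$ shows that left multiplication by $B_j(\lambda)$ does not increase $\alpha_{A,a^{(j)}}$. The same holds for its inverse, so
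\begin{align}\label{fix}
\alpha_{B_j(\lambda)A,\,a^{(j)}}=\alpha_{A,\,a^{(j)}}.
\end{align}

Let $H_j$ be the set of $A\in H_{j-1}$ such that $B_j(\lambda)A\in H_{j-1}$ for some $\lambda\ne0$. Each coset of the $j$-th subgroup contains at most one element of $H_{j-1}\setminus H_j$. Hence $\#H_j\ge\#H_{j-1}-\#H/q$, and there is $A_{n-1}\in H_{n-1}$. Choose successively $A_{j-1}=B_j(\lambda_j)A_j\in H_{j-1}$ with $\lambda_j\ne0$. Since $A_j\in H_0$, each set $\{\alpha_{A_j,a}\mid a\in C\}$ lies in a single $Y_l$. By \eqref{fix}, consecutive sets intersect, so all of them lie in the same $Y_l$.

The $(1,n)$-entry of $A_0A_{n-1}^{-1}=B_1(\lambda_1)\cdots B_{n-1}(\lambda_{n-1})$ has degree $\sum_jm_j$. Evaluating at the last column of $A_{n-1}^{-1}$, we find for every $a\in C$ that
\[
n^2\ge d(\alpha_{A_0,a},\alpha_{A_{n-1},a})\ge\sum_jm_j+a_1-a_n=\sum_j(m_j-a_{j+1}+a_j).
\]
By \eqref{apt} we also have $a_1-\min_{a'\in C}a'_1\le n^2$. So $a$ is determined by $n$ nonnegative integers with sum at most $2n^2$, and
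\[
\#C\le\binom{2n^2+n}{n}\le\big(e(2n+1)\big)^n\le(9n)^n.\qedhere
\]
\end{proof}

We finish with a volume argument of the kind used for partitions of normed spaces (cf.~\cite{naor}). The Brunn--Minkowski inequality for $C+[0,1]^n$ and $[0,1]^n$, together with Claim \ref{cl4}, gives
\[
\#(C+\{0,1\}^n)\ge\big((\#C)^{1/n}+1\big)^n\ge\Big(1+\frac1{9n}\Big)^n\#C\ge\frac{10}9\,\#C.
\]
By \eqref{apt}, the sets $C+\{0,1\}^n$ with $C\in\mathcal P$ are pairwise disjoint. They lie in $W+\{0,1\}^n$, so $\frac{10}9\cdot0.92L^n\le(L+1)^n\le1.01L^n$. This is a contradiction.
\end{proof}

\section{Proofs of the main theorems}\label{sec:main}

For any mm-space $X$ and any $\eta,\theta>0$, separability gives a Borel map $\pi:X\to X$ with finite image and a Borel set $X'\subseteq X$ such that
\begin{align}\label{approx}
\mu_X(X')\ge1-\theta,\qquad d(x,\pi(x))\le\eta\ \text{ for }x\in X'.
\end{align}

\begin{proof}[Proof of Theorem \ref{t1}]
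Let $f:X\to Y$ be $1$-Lipschitz. Put $\varepsilon:=\kappa/(21n)$, and take $\theta>0$ with $20n(\varepsilon+\theta)+\theta\le\kappa$. With $\pi$ as in \eqref{approx}, the finitely supported measure $\nu:=(f\circ\pi)_*\mu_X$ satisfies
\[
\sep(\nu;\varepsilon+\theta,\varepsilon+\theta)\le\sep(X;\varepsilon,\varepsilon)+2\eta=:r.
\]
Proposition \ref{p1} gives a set of diameter at most $nr$ and $\nu$-measure at least $1-20n(\varepsilon+\theta)$. Its closed $\eta$-neighborhood has $f_*\mu_X$-measure at least $1-\kappa$. Letting $\eta\to0$, we obtain \eqref{e1}. The same argument with $\varepsilon=\kappa/81$ proves \eqref{e2}.

For the last assertion, let $0<\varepsilon<1$ and take a prime $q\equiv1\pmod 4$ with $2\sqrt q/(q+1)<\varepsilon$. Let $X$ be an LPS graph of degree $q+1$, with normalized adjacency operator $\mathcal A$. If $A,B\subseteq X$ have measure at least $\varepsilon$, then
\[
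\langle1_A,\mathcal A1_B\rangle_{L^2(\mu_X)}>\mu_X(A)\mu_X(B)-\varepsilon\sqrt{\mu_X(A)\mu_X(B)}\ge0.
\]
So an edge joins $A$ to $B$, and $\sep(X;\varepsilon,\varepsilon)\le1$. Take $X$ so large that its girth is at least $4n$ and its balls of radius $n$ have measure less than $1-\kappa$. By Proposition \ref{girth}, the space $Y:=(X,\min\{d,n\})$ has $\cdim Y\le n$. The identity map shows that $\obs_Y(X;-\kappa)=n$.
\end{proof}

The LPS graphs of degree $6$ have a uniform spectral gap. By exponential concentration (see \cite[Section 3.1]{ledoux}), the quantities $\obs_{\R}(\,\cdot\,;-\kappa)$, $\obv{p}_{\R}$, and $\obsc_{\R}(\,\cdot\,;-\kappa)$ are bounded on this family for each fixed $\kappa$ and $p$.

\begin{proof}[Proof of Corollary \ref{c1}]
The first assertion follows from \eqref{e2} and \eqref{sepobs}. For the second, take an LPS graph of degree $6$ and girth at least $4n_i$ whose balls of radius $n_i$ have measure at most $1/i$. Let $X_i$ and $Y_i$ be its vertex set with the metrics $d/n_i$ and $\min\{d/n_i,1\}$. Then $n_i\obs_{\R}(X_i;-\kappa)$ is bounded, $\cdim Y_i\le n_i$, and $\obs_{Y_i}(X_i;-\kappa)=1$ for large $i$.
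\end{proof}

\begin{lem}\label{central}
If $\mu_X$ has a finite first moment and $Y$ is injective, then
\[
\obsc_Y(X;-\kappa)\le\frac1\kappa\obv{1}_Y(X),\qquad\obv{1}_{\R}(X)\le4\obsc_{\R}(X;-1/3).
\]
\end{lem}

\begin{proof}
Integrating \eqref{center} gives $\int d(c,f)\,d\mu_X\le V_1(f)$, and Markov's inequality yields the first estimate. Put $\rho:=\obsc_{\R}(X;-1/3)$. For a $1$-Lipschitz function $f$, the function $g:=|f-\int f\,d\mu_X|$ is also $1$-Lipschitz. Each of the inequalities $g\le\rho$ and $|g-\int g\,d\mu_X|\le\rho$ holds on a set of measure at least $2/3$, so both hold at some point. Thus $V_1(f)\le2\int g\,d\mu_X\le4\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $V:=\obv{p}_{\R}(X)$ and $\varepsilon:=1/162$. Let $A,B\subseteq X$ have measure at least $\varepsilon$, and put $h:=d(\cdot,A)$. For $0<s<d(A,B)$, the set $\{h>s\}$ has measure between $\varepsilon$ and $1-\varepsilon$. Hence
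\[
V\ge V_1(h)=2\int_0^\infty\mu_X(h>s)\,\mu_X(h\le s)\,ds\ge2\varepsilon(1-\varepsilon)\,d(A,B),
\]
and so $\sep(X;\varepsilon,\varepsilon)\le82V$.

Let $f:X\to Y$ be $1$-Lipschitz and $\eta>0$. By \eqref{e2} with $\kappa=1/2$, there is $Y_0\subseteq Y$ with $f_*\mu_X(Y_0)\ge1/2$ and $\diam Y_0\le164nV+\eta$. The function $g:=d(f(\cdot),Y_0)$ is $1$-Lipschitz and vanishes on a set of measure at least $1/2$. Therefore $\|g\|_{L^p}\le V_p(g)\le V$. The triangle inequality gives
\[
V_p(f)\le\diam Y_0+2\|g\|_{L^p}\le166nV+\eta.
\]
This proves \eqref{e5}. The case $p=1$ and Lemma \ref{central} give \eqref{e6}.

For optimality, let $X$ be a sufficiently large LPS graph of degree $6$, and let $Y$ be the injective hull of $(X,\min\{d,n\})$. Then $\cdim Y\le n$. The left-hand sides of \eqref{e5} and \eqref{e6} are at least $n/2$, while the corresponding quantities for the screen $\R$ are bounded independently of $n$.
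\end{proof}

\begin{rem}\label{rem}\upshape
The introduction of \cite{funano} leaves open whether central concentration to $\R$ is equivalent to $L^p$-concentration to $\R$. For probability measures with finite first moments, Lemma \ref{central} shows that this is so when $p=1$. It fails for every $p>1$. Indeed, let $X_i$ consist of two points at distance $i^{1/p}$ with masses $1/i$ and $1-1/i$. Then $\obv{1}_{\R}(X_i)\to0$, whereas $\obv{p}_{\R}(X_i)\to2^{1/p}$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{t3}]
Assertion (1) follows from Proposition \ref{p2}. For (2), take $\pi$ and $X'$ as in \eqref{approx} with $\eta=r$ and $\theta=\kappa/2$. Put $Z:=f(\pi(X))$ and $\nu:=(f\circ\pi)_*\mu_X$, and apply (1) to $Z$ with $D:=48\cdot10^4n^2r/\kappa$. Each set $B(z,3r)\cap Z$ is cut with probability at most $\kappa/2$. So there is one partition $Z_1,\dots,Z_k$ for which the sets
\[
Z_l':=\{z\in Z\mid B(z,3r)\cap Z\subseteq Z_l\}
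\]
have total $\nu$-measure at least $1-\kappa/2$. They are at mutual distances greater than $3r$. Hence the sets $X_l:=X'\cap(f\circ\pi)^{-1}(Z_l')$ are at mutual distances greater than $r$. They have total measure at least $1-\kappa$, and $\diam f(X_l)\le D+2r$. This proves (2).

Now let $(Y,\nu)$ be as in Proposition \ref{quadratic}, so that $\cdim Y\le n$ by Lemma \ref{norms}. For the identity map, $r=1$, and $\kappa=1/20$, some set in (2) must have diameter greater than $n^2$. Suppose next that (1) holds for this $Y$ and $D=n^2$ with a number $\beta'$ in place of $4\cdot10^4n^2$. Then, for some partition, the points whose unit ball is not cut have measure at least $1-2\beta'/n^2$. Two such points in different members are at distance greater than $1$. Proposition \ref{quadratic} therefore gives $\beta'>n^2/40$.
\end{proof}

We end with an application to expanders.

\begin{cor}\label{c2}
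Let $G$ be a finite connected regular graph whose normalized Laplacian has spectral gap $\lambda$. Every map $f$ from the vertex set of $G$ to a metric space $Y$ with $\cdim Y\le n$ satisfies
\begin{align}\label{gap}
\mathbb E_{x,x'}\,d(f(x),f(x'))^2\le\frac{(166n)^2}\lambda\,\mathbb E_{x\sim x'}\,d(f(x),f(x'))^2,
\end{align}
where the averages are over all pairs of vertices and over all edges, respectively. For large LPS graphs of degree $6$ with $N$ vertices, the least bi-Lipschitz distortion of an embedding into a space of combinatorial dimension at most $n$ is $\max\{1,(\log N)/n\}$, up to absolute constant factors.
\end{cor}

\begin{proof}
Let $X$ be the image of $f$, with the push-forward of the uniform measure. For a $1$-Lipschitz function $\varphi$ on $X$, the Poincar\'e inequality for $\varphi\circ f$ gives
\[
V_2(\varphi)^2\le\lambda^{-1}\,\mathbb E_{x\sim x'}\,d(f(x),f(x'))^2.
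\]
So \eqref{gap} follows from \eqref{e5} for the inclusion $X\subseteq Y$.

In a $6$-regular graph, the average distance is at least a constant times $\log N$. Thus \eqref{gap} gives the lower bound on the distortion. Conversely, the girth and the diameter of the LPS graphs are both comparable to $\log N$. Let $n'$ be the largest integer which is at most $n$ and at most a quarter of the girth. The identity map onto the metric $\min\{d,n'\}$ has distortion $\diam G/n'$, and Proposition \ref{girth} applies.
\end{proof}

In particular, embedding these graphs with bounded distortion requires combinatorial dimension of order exactly $\log N$. For embeddings into $\ell_\infty^n$, the dimension must be a positive power of $N$ by \cite{mat2}.

\end{document}
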